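\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fr}{\rho_{\mathrm{fr}}}
\newcommand{\sw}{\rho_{\mathrm{sw}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Question}{Question}

\title{\LARGE \bf Worst-Case Switching Between Linear Consensus Protocols:\\ A Sharp Quantitative Convex-Hull Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time linear consensus system converges exponentially under arbitrary switching exactly when every fixed convex combination of its protocols converges. We determine the speed that this test guarantees. Suppose that there are $n\ge3$ agents, that each protocol has total weight at most one, and that every convex combination converges at rate at least~$\delta$. For small~$\delta$, the lowest rate that switching can produce in such a system is
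$\delta\,(\delta\log(1/\delta))^{(n-2)^2/(n-1)}$,
up to factors that depend only on~$n$. The guarantee holds for any number of protocols, and it is matched by $3n$ protocols on a directed ring. For two protocols, we show that the worst switching rate is always comparable to the worst rate in the convex hull if and only if $n\le3$. We also construct two directed rings, with weights differing by any prescribed small amount, whose convex combinations all have rate at least of order~$n^{-2}$, while switching between them gives a rate exponentially small in~$n$.
\end{abstract}

\section{Introduction}

The weights with which networked agents listen to one another often change in a way that the designer does not control. One then needs to know whether the agents will still agree, and how long this may take. A standard model is
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0\in\R^n,
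\end{equation}
where $\sigma:\R_+\to\{1,\dots,r\}$ is piecewise constant and each protocol $A_l$ is a \emph{consensus matrix}: its off-diagonal entries are nonnegative and its rows sum to zero.

Ron, Margaliot and Branicky~\cite{RMB} studied the best and the worst switching laws for~\eqref{eq:sys} by optimal control methods. For $n=3$ and $r=2$ they proved that every switching law leads to consensus if and only if every matrix in the convex hull of the protocols does. They also gave an example in which a constant mixture of two protocols is slower than every bang-bang control. The convex-hull test is in fact valid for all $n$ and $r$, as follows from a theorem of Moreau~\cite{Moreau}. This is a special feature of consensus. For general positive systems the test is valid in dimension two~\cite{GSM} and fails in dimension three~\cite{FMC}.

Thus the time-invariant, or \emph{frozen}, mixtures decide whether consensus is reached. This suggests using them to estimate the worst possible speed as well.

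\begin{Question}\label{q:rate}
If every frozen mixture converges at rate at least $\delta$, what rate is guaranteed under arbitrary switching?
\end{Question}
\begin{Question}\label{q:two}
Are the two rates comparable when there are only two protocols?
\end{Question}
\begin{Question}\label{q:near}
Are they comparable, uniformly in $n$, when the protocols have the same graph and almost the same weights?
\end{Question}

The classical worst-case estimates for directed networks use connectivity and bounds on the weights; see, e.g.,~\cite{Moreau,CSM,SJ}, and~\cite{OM} for a recent study of contraction seminorms. In our normalization, this type of argument gives a rate of order $\delta^{n-1}$. It is also known that changing graphs can make discrete-time averaging and random walks exponentially slow~\cite{OT,AKL}, and that oscillator networks under non-fast switching can behave differently from their averages~\cite{JBPB}. We are not aware of an earlier sharp comparison between the worst switching rate and the spectra of the entire convex hull.

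Our contributions are as follows. We answer Question~\ref{q:rate} for every $n\ge3$, up to constants that depend only on $n$. The correct power of $\delta$ is
\[
n-2+\frac1{n-1},
\]
and we also determine the logarithmic correction (Thm.~\ref{thm:main}). The answer to Question~\ref{q:two} is positive for $n\le3$, which includes the case treated in~\cite{RMB}, and negative for every $n\ge4$ (Thm.~\ref{thm:two}). The answer to Question~\ref{q:near} is negative, with an exponential gap, already for two directed rings (Thm.~\ref{thm:ring}).

We use the following notation. The vector of ones is $1_n$, and $\osc(x):=\max_ix_i-\min_ix_i$. For a consensus matrix $A$ and $i\ne j$, the entry $a_{ij}$ is the weight of the \emph{arc} $(i,j)$, whose \emph{tail} $i$ listens to $j$. We write $d_i:=-a_{ii}$, and $a(S,R):=\sum_{i\in S,j\in R}a_{ij}$ for disjoint sets $S,R$. The \emph{total weight} is $w(A):=-\tr(A)$.

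\section{Frozen and worst-case rates}

Let $0,\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $-A$, listed with multiplicity. The rate of the protocol $A$ is $\rho(A):=\min_j\re\lambda_j\ge0$. For a stochastic matrix $\Phi$, let
\[
\chi(\Phi):=\max\{\osc(\Phi x):x\in[0,1]^n\}.
\]
This is the operator norm induced by $\osc$ on $\R^n/\R1_n$. It is submultiplicative and at most one. Let $\Phi_\sigma(T)$ be the transition matrix of~\eqref{eq:sys}, and let $\C:=\co\{A_1,\dots,A_r\}$.

\begin{Definition}
The \emph{frozen rate} and the \emph{worst-case rate} of~\eqref{eq:sys} are
\begin{align*}
\fr&:=\min_{A\in\C}\rho(A),\\
\sw&:=-\lim_{T\to\infty}\frac1T\log\sup_\sigma\chi(\Phi_\sigma(T)).
\end{align*}
\end{Definition}

The limit exists by submultiplicativity. It does not depend on the norm, so $2\sw$ is the decay exponent of the worst-case quadratic cost in~\cite{RMB}, maximized over initial states of unit length. Fast switching approximates $e^{TA}$ for every $A\in\C$, and hence $\sw\le\fr$.

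\begin{Example}\label{ex:easy}
For $n=2$ the difference $x_1-x_2$ decays at the instantaneous rate $w(A_{\sigma(t)})$, so $\sw=\fr$ (cf.~\cite{RMB}). Equality also holds for symmetric protocols. There the Euclidean distance to consensus decays at rate at least $\min_l\rho(A_l)$ under every law~\cite{OSM}.
\end{Example}

\begin{Remark}
Any switched linear system of dimension $n-1$ can be made to act on $1_n^\perp$. Adding a large multiple of $\frac1n1_n1_n'-I$ to its matrices turns it into a consensus system and shifts its exponent by a known amount. The undecidability result in~\cite{Undec} therefore applies to exact comparisons of $\sw$ with a threshold. This is one reason to seek bounds of the correct order.
\end{Remark}

We will also view $A$ as the generator of a Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Running such chains one after another gives the transition matrix of~\eqref{eq:sys} for the same protocols in the reverse order. In particular, every periodic schedule for the chain defines a periodic switching law.

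\section{Main results}

\subsection{The sharp bound}

For $0<\delta<1$, define
\[
\varphi_n(\delta):=\delta\Big(\delta\log\frac1\delta\Big)^{(n-2)^2/(n-1)}.
\]

\begin{Theorem}\label{thm:main}
For every $n\ge3$ there are constants $c_n,C_n,\delta_n>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $w(A_l)\le1$ for all $l$ and $\fr\ge\delta>0$, then every solution of~\eqref{eq:sys}, under every switching law, satisfies
\begin{equation}\label{eq:main}
\osc(x(t))\le2e^{-c_n\varphi_n(\delta)t}\osc(x_0),\quad t\ge0.
\end{equation}
In particular, $\sw\ge c_n\varphi_n(\delta)$.
\item[(b)] For every $\delta\in(0,\delta_n]$ there are $3n$ protocols, all supported on one directed ring, such that $w(A_l)\le1$, $\fr\ge\delta$, and $\sw\le C_n\varphi_n(\delta)$.
\end{enumerate}
\end{Theorem}

The condition $w(A_l)\le1$ only fixes the unit of time. It implies that $\delta\le1/(n-1)$, since $w(A)=\sum_j\lambda_j$. The constants do not depend on $r$ or on the smallest positive weight. For three and four agents,
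\[
\varphi_3=\delta^{3/2}\log^{1/2}(1/\delta),\qquad
\varphi_4=\delta^{7/3}\log^{4/3}(1/\delta).
\]
Thus $\fr/\sw$ is unbounded already for $n=3$.

The proof occupies the next four subsections. In them, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. We put
\begin{equation}\label{eq:scales}
L:=\log\frac1\delta,\quad \eta:=(\delta L)^{n-2},\quad \tau:=\frac{\eta^{1/(n-1)}}{\delta}.
\end{equation}
Then $(\delta\tau)^{n-1}=\eta$ and $\varphi_n(\delta)=\eta/\tau$.

These scales come from two costs that an adversary has to balance. Waiting for time $\tau$ with small weights lets a fraction $(\delta\tau)^{n-1}$ of the disagreement disappear. Rearranging the agents with large weights takes time of order $L$ and costs $(\delta L)^{n-2}$. We prove that no law can avoid both costs, and that on a ring one pays no more than their sum.

\subsection{Frozen protocols}

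A \emph{forest} is a set of arcs with distinct tails and no directed cycle. Its weight is the product of the weights of its arcs. A forest with $n-1$ arcs is a \emph{tree}, and the agent that is not a tail is its \emph{root}. Let $e_k(A)$ be the $k$th elementary symmetric function of $\lambda_1,\dots,\lambda_{n-1}$.

We use the matrix-forest theorem (see~\cite{CA}): the principal minor of $-A$ on a set $S$ is the total weight of the forests whose set of tails is $S$. Hence $e_k(A)$ is the total weight of the forests with $k$ arcs. If $e_{n-1}(A)>0$, the stationary probability $\pi_i$ is proportional to the total weight of the trees rooted at $i$.

\begin{Lemma}\label{lem:frozen}
Let $A$ be a consensus matrix with $\rho(A)\ge\delta>0$, and let $\varepsilon:=\delta/n^2$.
\begin{enumerate}
\item[(i)] $e_{k+1}(A)\ge(\delta/n)e_k(A)$ for $0\le k\le n-2$.
\item[(ii)] There is an agent $i_*$ with $\pi_{i_*}\ge1/n$ whose expected hitting time from every agent is at most $1/\varepsilon$. Moreover, there is $g\in[0,1]^n$ such that
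\begin{equation}\label{eq:g}
\sum_{j\ne i}a_{ij}(g_i-g_j)=\varepsilon\quad\text{for all }i\ne i_*.
\end{equation}
\item[(iii)] If $i_*\notin S$ and $i$ minimizes $g$ on $S$, then $a(i,S^c)\ge\varepsilon$.
\item[(iv)] $\osc(Ax)\ge(\varepsilon/2)\osc(x)$ for all $x\in\R^n$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
The real polynomial $\prod_j(s+\lambda_j-\delta)$ has its zeros in the closed left half-plane, so its coefficients $\tilde e_m$ are nonnegative. We have
\[
e_k=\sum_{m\le k}\tilde e_m\binom{n-1-m}{k-m}\delta^{k-m}.
\]
Passing from $k$ to $k+1$ multiplies the $m$th term by $\delta(n-1-k)/(k+1-m)\ge\delta/n$. This proves~(i).

Let $i_*$ maximize $\pi$, and let $B$ be $-A$ with row and column $i_*$ removed. Then $\det B\ge e_{n-1}/n$. The entry $(B^{-1})_{ij}$ is the expected time spent at $j$, starting from $i$, before hitting $i_*$. Thus $0\le(B^{-1})_{ij}\le(B^{-1})_{jj}$, and the hitting times $h:=B^{-1}1_{n-1}$ satisfy
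\[
h_i\le\tr(B^{-1})\le ne_{n-2}/e_{n-1}\le1/\varepsilon.
\]
Setting $h_{i_*}:=0$ and $g:=\varepsilon h$ gives~(ii). Part~(iii) follows by dropping the nonpositive terms, $j\in S$, from~\eqref{eq:g}.

Finally, the bound on $B^{-1}$ gives $|x_i-x_{i_*}|\le\|Ax\|_\infty/\varepsilon$. The vector $Ax$ has a nonpositive entry and a nonnegative entry, so $\|Ax\|_\infty\le\osc(Ax)$. This proves~(iv).
\end{IEEEproof}

The next lemma will turn finite-time estimates into upper bounds on the rate.

\begin{Lemma}\label{lem:traps}
Let $P$ be an $n\times n$ stochastic matrix and let $K\ge1$. Suppose that each of two disjoint sets contains a state from which the chain stays in that set for $K$ steps with probability at least $1/2$. Then $P$ has spectral radius at least $1-2n^2/K$ on $\R^n/\R1_n$.
\end{Lemma}

\begin{IEEEproof}
It suffices to show that $\rho(P-I)\le2n^2/K$, and we may assume that $\rho(P-I)>0$. The expected hitting times for the generator $P-I$ equal those for the discrete chain $P$. The agent $i_*$ of Lemma~\ref{lem:frozen} lies outside one of the two sets. Hence $K/2\le n^2/\rho(P-I)$.
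\end{IEEEproof}

\subsection{Estimates along a switching law}

Consider $\dot x=A(t)x$, where $A(t)$ is a piecewise constant consensus matrix. For a time interval $I$ with transition matrix $\Phi_I$, define its \emph{weight} and its \emph{progress} by
\[
\Theta(I):=\int_Iw(A(t))\,dt,\qquad \Delta(I):=1-\chi(\Phi_I).
\]
If $J\subseteq I$, then $\Delta(J)\le\Delta(I)$.

We begin with a version, for groups of agents, of the familiar propagation argument (cf.~\cite{Moreau,CSM,SJ}). Fix $m$ disjoint nonempty sets of agents, called \emph{blocks}. They need not cover all the agents. Assume that
\begin{equation}\label{eq:block}
\int_Ia(U,U^c)\,dt\le1\quad\text{for every block }U.
\end{equation}
For a nonnegative solution, $\frac{d}{dt}\min_Ux\ge-a(U,U^c)\min_Ux$ almost everywhere. Therefore
\begin{equation}\label{eq:keep}
\min_Ux(t)\ge e^{-1}\min_Ux(s)\quad\text{for }s\le t\text{ in }I.
\end{equation}

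Call a collection $\cS$ of blocks \emph{$\xi$-exposed} on $J\subseteq I$ if the following holds. Whenever a nonnegative solution is at least one, throughout $J$, on all the blocks outside $\cS$, it is at least $\xi$ on some block of $\cS$ at the end of $J$.

\begin{Lemma}\label{lem:prop}
Assume~\eqref{eq:block} and let $0<\xi\le1$. Suppose that $I$ is divided into $m-1$ intervals, and that on each of them at least one of any two disjoint nonempty collections is $\xi$-exposed. Let $x(t)\in[0,1]^n$ be a solution whose oscillation on each block is initially at most $1/2$. Then at the end of $I$, one of $x$ and $1_n-x$ is at least $(\xi/e)^{m-1}/4$ on all the blocks.
\end{Lemma}

\begin{IEEEproof}
Let $\theta_j:=(\xi/e)^j/4$. After $j$ intervals, let $\cS_j$ consist of the blocks with $\min_Ux<\theta_j$. Define $\cT_j$ in the same way for $1_n-x$. The collections $\cS_0$ and $\cT_0$ are disjoint, and both sequences are nonincreasing by~\eqref{eq:keep}. During the next interval, $x\ge\theta_j/e$ on the blocks outside $\cS_j$, and $1_n-x\ge\theta_j/e$ on those outside $\cT_j$. So if both collections are nonempty, the exposed one loses a block. After $m-1$ intervals one of them is empty.
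\end{IEEEproof}

\begin{Lemma}\label{lem:light}
Suppose that the average of $A(t)$ over every subinterval of $I$ has rate at least $\delta$. If $\Theta(I)\le1$, then $\Delta(I)\ge c(\delta|I|)^{n-1}$.
\end{Lemma}

\begin{IEEEproof}
Take the $n$ singletons as blocks, and divide $I$ into $n-1$ equal intervals $J$. Apply Lemma~\ref{lem:frozen} to the average over $J$. One of any two disjoint nonempty sets, say $S$, misses $i_*$. Hence some $i\in S$ has $\int_Ja(i,S^c)\,dt\ge\varepsilon|J|$. If $x\ge0$, and $x\ge1$ on $S^c$, then $\dot x_i\ge a(i,S^c)-d_ix_i$. So $S$ is $\xi$-exposed with $\xi=\varepsilon|J|/e\le1$. Now apply Lemma~\ref{lem:prop}.
\end{IEEEproof}

With $|I|=1$ this gives the bound of order $\delta^{n-1}$ mentioned in the introduction. To go further we relate the progress to spanning trees. The difficulty is that the arcs of a tree may be active in the wrong order. We deal with it by finding an interval on which the solution changes little on a logarithmic scale.

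\begin{Lemma}\label{lem:tree}
Suppose that $\Delta(I)\le\eta$, where $0<\eta<1$, and write $\Theta=\Theta(I)$. For any division of $I$ into $q$ intervals, one of them, $J$, satisfies
\[
e_{n-1}\Big(\int_JA(t)\,dt\Big)\le4n^n\,\eta\,e^{n\Theta}\Big(\frac{2e^\Theta}{\eta}\Big)^{2n^2/q}.
\]
\end{Lemma}

\begin{IEEEproof}
Choose a solution in $[0,1]^n$ with final oscillation at least $1-\eta$. Then $y:=x+\eta1_n$ and $z:=(1+\eta)1_n-x$ are solutions with entries in $[\eta,2]$. At every time in $I$, each of them has an entry that is at most $2\eta$.

Let $\Theta(t)$ be the weight accumulated up to time $t$, and put $\hat y:=e^{\Theta(t)}y$, $\hat z:=e^{\Theta(t)}z$. Then
\begin{equation}\label{eq:hat}
\frac{d}{dt}\hat y_i\ge\sum_{j\ne i}a_{ij}\hat y_j\ge0,
\end{equation}
and likewise for $\hat z$. Over $I$, the product of these $2n$ nondecreasing functions grows by a factor of at most $(2e^\Theta/\eta)^{2n}$. So on some interval $J$ each of them grows by a factor of at most $\Lambda:=(2e^\Theta/\eta)^{2n/q}$. Let $B:=\int_JA\,dt$. Integrating~\eqref{eq:hat} gives
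\[
b_{ij}\le\Lambda\min\{y_i/y_j,\ z_i/z_j\},\qquad i\ne j,
\]
with $y$ and $z$ evaluated at the start of $J$.

Consider a tree with root $k$. Either $y_k\ge1/2$ or $z_k\ge1/2$, and by symmetry we assume the former. Follow the tree from an agent with $y_i\le2\eta$ to $k$. The ratios telescope, so this path has weight at most $4\eta\Lambda^n$. Every other arc has weight at most $\Theta\le e^\Theta$. Summing over the $n^{n-1}$ trees completes the proof.
\end{IEEEproof}

Lemma~\ref{lem:tree} loses a small power of $\eta$. For paths with two arcs, the next lemma loses only a constant, provided that the interval has logarithmic length.

\begin{Lemma}\label{lem:order}
Let $f_1,f_2:[0,K]\to[0,1]$ be measurable, where $K$ is an integer. Suppose that $(\int f_1)(\int f_2)\ge\beta>0$ on at least $\gamma K\ge2$ of the intervals $[k-1,k]$. Then
\begin{multline*}
\iint_{0<s<t<K}e^{-(t-s)}f_1(s)f_2(t)\,ds\,dt\\
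\ge\frac{\gamma\beta K}{2e}\exp\Big(-\frac{2(K+\log(1/\beta))}{\gamma K}\Big).
\end{multline*}
\end{Lemma}

\begin{IEEEproof}
Let $k_1<\dots<k_m$ index these intervals, and let $p_j\in[\beta,1]$ be the integral of $f_1$ over the $j$th one. The integral of $f_2$ over it is at least $\beta/p_j$. Keep only the pairs $(s,t)$ that lie in consecutive selected intervals. The double integral is then at least
\[
\frac\beta e\sum_{j=1}^{m-1}e^{-(k_{j+1}-k_j)}\frac{p_j}{p_{j+1}}
\ge\frac{\beta(m-1)}e\big(e^{-K}\beta\big)^{1/(m-1)},
\]
by the arithmetic-geometric mean inequality. Finally, $m-1\ge\gamma K/2$.
\end{IEEEproof}

\subsection{Proof of the guarantee}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(a)]
We may assume that $\delta$ is smaller than any prescribed function of $n$. Larger values are then covered by decreasing $c_n$.

Choose an integer $q$ large enough and $\kappa>0$ small enough, both depending only on $n$, so that
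\[
n\kappa+2n^2(n-2+\kappa)/q<0.1.
\]
By Lemma~\ref{lem:tree} and~\eqref{eq:scales}, the following holds for small $\delta$. If an interval has weight at most $\kappa L$ and progress at most $\eta$, then any division of it into $q$ pieces contains a piece $J$ with
\begin{equation}\label{eq:small}
e_{n-1}(B)\le\delta^{\,n-2.1},\qquad B:=\int_JA(t)\,dt.
\end{equation}

We will show that every interval $I$ of length $q\tau$ satisfies
\begin{equation}\label{eq:goal}
\Delta(I)\ge c\eta.
\end{equation}
This gives $\chi(\Phi_\sigma(t))\le(1-c\eta)^{\lfloor t/(q\tau)\rfloor}$, which implies~\eqref{eq:main}. In proving~\eqref{eq:goal} we may assume that $\Delta(I)\le\eta$.

\emph{Step 1: intervals of small weight.}
Suppose that $\Theta(I)\le\kappa L$. Divide $I$ into $q$ pieces of length $\tau$, and choose $J$ as in~\eqref{eq:small}. Since $B/\tau\in\C$, we have $\rho(B)\ge\delta\tau$. Also $e_1(B)=\Theta(J)$. By Lemma~\ref{lem:frozen}(i),
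\[
(\delta\tau/n)^{n-2}\,\Theta(J)\le\delta^{\,n-2.1}.
\]
As $\tau^{n-2}\ge\delta^{-1/2}$, it follows that $\Theta(J)\le1$. Lemma~\ref{lem:light} now gives $\Delta(J)\ge c(\delta\tau)^{n-1}=c\eta$, as required.

\emph{Step 2: the structure of an interval of large weight.}
From now on $\Theta(I)>\kappa L$. Restrict to a subinterval of weight $\kappa L$, and use the accumulated weight as the time variable. This replaces $A(t)$ by $A(t)/w(A(t))$. Progress is unchanged, and now $w(A(t))\equiv1$. Each new time average is an old one multiplied by a number that is at least one. So it still has rate at least $\delta$.

Divide this interval into $q$ pieces of length $\kappa L/q$, and choose $J$ as in~\eqref{eq:small}. For small $\delta$ we have $|J|\ge n^2$. Hence $\rho(B)\ge\delta$, and some arc $(v,u)$ has $b_{vu}\ge1$. Lemma~\ref{lem:frozen}(i) and~\eqref{eq:small} give
\[
e_2(B)\le C\delta^{0.9}.
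\]
Two arcs with distinct tails form a forest unless they are opposite. Therefore
\begin{align*}
b_{ij}&\le C\delta^{0.9}&&\text{for arcs with }i\ne v,\ (i,j)\ne(u,v),\\
b_{uv}b_{vj}&\le C\delta^{0.9}&&\text{for }j\notin\{u,v\}.
\end{align*}
This leaves two cases.

\emph{Case A: $b_{uv}\le\delta^{0.3}$.} The arcs whose tail is not $v$ have total weight at most $C\delta^{0.3}$ in $B$. We take as blocks the singletons other than $\{v\}$.

\emph{Case B: $b_{uv}>\delta^{0.3}$.} The arcs other than $(u,v)$ and $(v,u)$ have total weight at most $\omega:=C\delta^{0.6}$ in $B$. We take as blocks $\{u,v\}$ and the remaining singletons.

In both cases there are only $n-1$ blocks, and~\eqref{eq:block} holds on $J$. Inside $J$, mark off consecutively a unit interval, $n-2$ intervals of integer length
\[
K:=\lfloor(|J|-2)/(n-2)\rfloor\ge cL,
\]
and another unit interval.

We claim that on each interval of length $K$, one of any two disjoint nonempty collections of blocks is $c\delta L$-exposed. To see this, apply Lemma~\ref{lem:frozen} to the averages of $A(t)$ over the $K$ unit subintervals. Denote their entries by $\bar a_{ij}$. The union $S$ of one of the two collections misses $i_*$ on at least $K/2$ of these subintervals, which we call \emph{good}. Let $R$ be the union of the blocks outside this collection, and let $x\ge0$ be a solution with $x\ge1$ on $R$. Shift time so that the interval is $[0,K]$. For a singleton block $\{i\}\subseteq S$, condition~\eqref{eq:block} gives
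\begin{equation}\label{eq:single}
x_i(K)\ge e^{-1}\int_0^K\sum_{j\ne i}a_{ij}(t)x_j(t)\,dt.
\end{equation}

\emph{Step 3: the claim in Case A.}
On each unit subinterval, $\bar d_v\ge1/2$ and
\[
\pi_v\bar d_v=\sum_{i\ne v}\pi_i\bar a_{iv}\le C\delta^{0.3}.
\]
Thus $i_*\ne v$. On a good subinterval let $i$ minimize $g$ on $S$. Equation~\eqref{eq:g} at $v$ gives $\bar d_vg_v\ge(\bar d_v-\bar a(v,R))g_i$, so $g_i-g_v\le2\bar a(v,R)$. Equation~\eqref{eq:g} at $i$ now gives
\[
\varepsilon\le\bar a(i,R)+2\,\bar a_{iv}\,\bar a(v,R).
\]
Consequently, for some fixed $i\in S$, one of the inequalities
\[
\bar a(i,R)\ge\varepsilon/2,\qquad \bar a_{iv}\,\bar a(v,R)\ge\varepsilon/4
\]
holds on at least $K/(4n)$ subintervals. If it is the first, then~\eqref{eq:single} gives $x_i(K)\ge c\delta L$. If it is the second, substitute
\[
x_v(t)\ge\int_0^te^{-(t-s)}a(v,R)(s)\,ds
\]
in~\eqref{eq:single} and apply Lemma~\ref{lem:order}. Since $\log(4/\varepsilon)\le CK$, we again obtain $x_i(K)\ge c\delta L$.

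\emph{Step 4: the claim in Case B.}
Here $R=S^c$. On a good subinterval let $i$ minimize $g$ on $S$. If $i\notin\{u,v\}$, then $\bar a(i,R)\ge\varepsilon$ by Lemma~\ref{lem:frozen}(iii). Otherwise $u,v\in S$, and~\eqref{eq:g} reads
\[
\bar a_{uv}(g_u-g_v)+E_u=\varepsilon=\bar a_{vu}(g_v-g_u)+E_v,
\]
where $E_k:=\sum_{j\notin\{u,v\}}\bar a_{kj}(g_k-g_j)$. We have $|E_u|+|E_v|\le\omega$ and $1/2\le\bar a_{uv}+\bar a_{vu}\le1$. Subtracting the two equations gives $|g_u-g_v|\le2\omega$. The minimum of $g$ on $S$ is attained at $u$ or $v$, so
\[
E_k\le\bar a(k,R)+2\omega^2,\qquad k\in\{u,v\}.
\]
Eliminating $g_u-g_v$ gives $(\bar a_{uv}+\bar a_{vu})\varepsilon=\bar a_{vu}E_u+\bar a_{uv}E_v$. Since $\omega^2\le C\delta^{1.2}$, for small $\delta$ we get
\begin{equation}\label{eq:pair}
\bar a_{vu}\,\bar a(u,R)+\bar a_{uv}\,\bar a(v,R)\ge\varepsilon/4.
\end{equation}

There are thus at most $n$ alternatives: $\bar a(i,R)\ge\varepsilon$ for one of the singleton blocks in $S$, or $u,v\in S$ and one of the two products in~\eqref{eq:pair} is at least $\varepsilon/8$. One alternative holds on at least $K/(2n)$ subintervals. For a singleton, \eqref{eq:single} proves the claim. Otherwise we may assume, by symmetry, that it is $\bar a_{uv}\,\bar a(v,R)\ge\varepsilon/8$.

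Let $p(t)\in[0,1]$ solve the adjoint equation
\[
-\dot p=a_{uv}(1-p)-a_{vu}p,\qquad p(K)\in\{0,1\}.
\]
As $a_{uv}+a_{vu}\le1$, we have $p(s)\ge\int_s^Ke^{-(t-s)}a_{uv}(t)\,dt$. In the derivative of $y:=(1-p)x_u+px_v$, the interactions inside $U:=\{u,v\}$ cancel. Hence
\[
\dot y\ge p\,a(v,R)-a(U,U^c)\,y.
\]
By~\eqref{eq:block} and Lemma~\ref{lem:order},
\[
y(K)\ge e^{-1}\iint_{s<t}e^{-(t-s)}a(v,R)(s)\,a_{uv}(t)\,ds\,dt\ge c\delta L.
\]
The two choices of $p(K)$ give this bound for both $x_u(K)$ and $x_v(K)$. This proves the claim.

\emph{Step 5: conclusion.}
Let $x(t)\in[0,1]^n$ be any solution on $J$. In Case~B, at the end of the first unit interval,
\[
|x_u-x_v|\le e^{-1+\omega}+\omega\le1/2.
\]
So in both cases Lemma~\ref{lem:prop} applies, with $m=n-1$ and $\xi=c\delta L$. After the $n-2$ intervals of length $K$, one of $x$ and $1_n-x$ is at least $c(\delta L)^{n-2}=c\eta$ on all the blocks.

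In Case~B the blocks cover all the agents. In Case~A the bound persists on the blocks during the last unit interval, up to the factor in~\eqref{eq:keep}. Since $\int d_v\,dt\ge1/2$ on that interval, agent $v$ acquires such a bound as well. In both cases $\Delta(J)\ge c\eta$, which proves~\eqref{eq:goal}.
\end{IEEEproof}

\subsection{A matching switching law}

A \emph{ring protocol} has agents in $\Z/n\Z$ and dynamics $\dot x_i=w_i(x_{i+1}-x_i)$, with $w_i\ge0$. Our schedule keeps two Markov walkers apart. One is parked, and the other is just ahead of it, so that it needs $n-1$ slow jumps to catch up. From time to time both are moved one step forward.

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}(b)]
For $k\in\Z/n\Z$ define three ring protocols by
\begin{align*}
W_k&:\quad w_k=0,\\
F_k&:\quad w_k=0,\quad w_{k+1}=1,\\
G_k&:\quad w_k=1,\quad w_{k+1}=0,
\end{align*}
with all the other weights equal to $\delta$. For small $\delta$ their total weights are at most two. We show that $\fr\ge c\delta$ and $\sw\le C\varphi_n(\delta)$. The theorem then follows by halving the matrices and changing $\delta$ by a constant factor.

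\emph{The frozen rate.} Every matrix in the convex hull satisfies $w_i+w_j\ge\delta$ for $i\ne j$. In particular, at most one weight vanishes. Any proper subset of the ring is a forest, so $e_{n-1}>0$ and
\[
(n-1)e_{n-1}=\sum_{i<j}(w_i+w_j)\prod_{k\ne i,j}w_k\ge\delta\,e_{n-2}.
\]
Thus $\sum_j1/\lambda_j\le(n-1)/\delta$. By the theorem of Dmitriev and Dynkin~\cite{DD}, every $n\times n$ consensus matrix satisfies $\re\lambda_j\ge|\lambda_j|\sin(\pi/n)$. Hence $\re(1/\lambda_j)\ge\sin^2(\pi/n)/\re\lambda_j$, and
\[
\fr\ge\delta\sin^2(\pi/n)/(n-1).
\]

\emph{The schedule.} Let $\ell:=nL$, so that $\ell\le\tau$ for small $\delta$. In round $k=0,1,\dots$, run the chain with $W_k$ for time $\tau$, then with $F_k$ for time $\ell$, and then with $G_k$ for time $\ell$. Positions are lifted to $\Z$.

A walker that begins round $k$ at $k$ ends it at $k+1$, except with probability $e^{-\ell}=\delta^n$. This describes the rear walker, which starts at $0$.

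The front walker starts at $1$. Generate its jumps of rate $\delta$ by a Poisson process. Let $N_k$ and $N_k'$ count the points of this process in the first phase and in the last two phases of round $k$, respectively. Define
\[
D_0:=0,\qquad D_{k+1}:=\max\{0,D_k+N_k-1\}+N_k'.
\]
Suppose that the walker begins round $k$ in $[k+1,k+1+D_k]$. Until it reaches $k+n$, its only jump that is not of rate $\delta$ is from $k+1$ to $k+2$ under $F_k$. Until then its position is at most $k+2+D_{k+1}$. So if $D_{k+1}\le n-3$, it does not reach $k+n$ in this round. Also, it has left $k+1$ by the end of $F_k$, except with probability at most $e^{-\ell}$.

Unrolling the recursion shows that $D_{k+1}\ge n-2$ requires one of the following. Either $N_k'\ge n-2$, or for some $m\ge1$ the last $m+1$ rounds contain at least $n-2+m$ points. A Poisson variable with mean $\mu$ is at least $j$ with probability at most $\mu^j/j!\le(e\mu/j)^j$. A round lasts at most $3\tau$, and $n-2+m\ge m+1$. Therefore
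\begin{align*}
\Pr(D_{k+1}\ge n-2)&\le(2\delta\ell)^{n-2}+\sum_{m\ge1}(3e\delta\tau)^{n-2+m}\\
&\le C\eta.
\end{align*}

Let $P$ be the transition matrix of round $0$, followed by the relabeling $i\mapsto i-1$. It describes every round in a frame that advances one step per round. By the union bound, the chain $P$ started at $0$ stays in $\{0\}$ for $\lfloor c/\eta\rfloor$ steps with probability at least $1/2$. The same holds for the chain started at $1$ and the set $\{1,\dots,n-2\}$. By Lemma~\ref{lem:traps}, $P$ has spectral radius at least $1-C\eta$ on $\R^n/\R1_n$. The schedule repeats after $n$ rounds, with transition matrix $P^n$. Thus
\[
\sw\le\frac{-\log(1-C\eta)}{\tau+2\ell}\le C\varphi_n(\delta),
\]
which completes the proof.
\end{IEEEproof}

\subsection{The case $r=2$}

The next result answers Question~\ref{q:two}. Its first part is a quantitative form of the three-agent theorem in~\cite{RMB}.

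\begin{Theorem}\label{thm:two}
Let $r=2$.
\begin{enumerate}
\item[(a)] If $n\le3$, then $\sw\ge\fr/2000$.
\item[(b)] For every $n\ge4$ and $K\ge16$ there are two protocols with $\fr\ge1/26$ and $\sw\le14/\sqrt K$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
(a) By Example~\ref{ex:easy}, we may assume that $n=3$. We may also assume that $\varepsilon:=\fr/9>0$. In each protocol select an agent with the largest $d_i$, and give the label $3$ to an agent that was not selected. Then $d_3\le d_1+d_2$ throughout $\C$.

We use polar coordinates in $\R^3/\R1_3$ for the norm $\osc$. The unit circle is a hexagon. On each side the three entries are $0$, $1$ and $s\in[0,1]$, in a fixed order. Parametrize it by $z(\theta)$, $\theta\in\R/6\Z$, with $|ds/d\theta|=1$. Along a solution that is not at consensus, put
\[
p:=-\frac{d}{dt}\log\osc(x)\ge0,\qquad \nu:=\dot\theta.
\]
Lemma~\ref{lem:frozen}(iv) gives $p+|\nu|\ge\varepsilon/2$.

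In the interior of a side, $(p,\nu)$ is continuous in $\theta$ and linear in $A$. As $A$ ranges over $\C$, it describes a segment at Euclidean distance at least $\varepsilon/3$ from the origin. Let $f(\theta)\in[-1,1]$ be the second coordinate of the unit vector pointing to the nearest point of this segment. Since $p\ge0$,
\[
p+f(\theta)\nu\ge\varepsilon/3\quad\text{for all }A\in\C.
\]
Let $\Gamma$ be the arc on which $z=(1,0,s)'$ with $1/3\le s\le2/3$. There $p\ge(d_1+d_2)/3$, and
\[
|\nu|=|(Az)_3-s(Az)_1-(1-s)(Az)_2|\le d_3+p\le4p.
\]
Subtract from $f$, on $\Gamma$ only, the constant $3\oint f\,d\theta$, whose modulus is at most $18$. The resulting function has a periodic Lipschitz primitive $Q$, and
\[
73p+\frac{d}{dt}Q(\theta)\ge\varepsilon/3.
\]
This also holds at almost every time at which $\theta$ is a vertex, because then $\nu=0$ and $p\ge\varepsilon/2$. Since $Q$ is bounded, integration gives $\sw\ge\varepsilon/219\ge\fr/2000$.

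(b) It suffices to take $n=4$, as further agents may follow agent $4$ with weight one in both protocols. The nonzero weights are
\begin{align*}
A_1&:\quad a_{12}=a_{24}=1,\quad a_{13}=K,\quad a_{31}=K^2,\\
A_2&:\quad a_{14}=1,\quad a_{21}=K,\quad a_{34}=K^2.
\end{align*}
State $4$ is absorbing. Under $(1-u)A_1+uA_2$, the chain leaves state $1$ for the last time at rate
\[
u+Ku(1-u)+\frac{(1-u)^2}{1-u+Ku}\ge\frac18.
\]
For the inequality, use the first term if $u\ge1/2$, the second if $1/K\le u\le1/2$, and the third otherwise. From any initial state, the expected total times spent at $1$, $2$ and $3$ are therefore at most $8$, $9$ and $(1+8K)/K^2\le9$. So the inverse of the leading $3\times3$ block of $-A$ is nonnegative with row sums at most $26$. The Perron--Frobenius theorem gives $\fr\ge1/26$.

Let $t:=K^{-1/2}$ and $P:=e^{tA_1}e^{A_2/K}$. Start the chain at $1$. It is absorbed in the first phase with probability at most $t^2$. It ends that phase at $3$ with probability at most $1/K$. It is absorbed from $1$ in the second phase with probability at most $1/K$. These bounds, and a similar count from state $2$, give
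\begin{align*}
P_{11}+P_{12}&\ge1-3/K,& P_{12}&\le t,\\
P_{21}+P_{22}&\ge1-2t,& P_{22}&\le e^{-1}.
\end{align*}
Hence $y:=(1,1-4t,0,0)'\ge0$ satisfies $Py\ge(1-7/K)y$. The fourth entry of $P^jy$ is zero, so $\osc(P^jy)\ge(1-7/K)^j$. Thus $\sw\le-\log(1-7/K)/t\le14/\sqrt K$.
\end{IEEEproof}

\subsection{Two nearly identical protocols}

The examples above use weights of very different sizes. In a large network this is not needed.

\begin{Theorem}\label{thm:ring}
There are absolute constants $c,C>0$ such that the following holds for all $n\ge10$ and $0<\gamma\le1$. There are two ring protocols, with all weights in $\{1,1+\gamma\}$, for which
\[
\fr=1-\cos\frac{2\pi}n,\qquad e^{-2n}\le\sw\le Cn^2e^{-c\gamma^2n}.
\]
\end{Theorem}

The proof confines a walker to a moving packet. The use of time-dependent weights to steer a random walk is familiar from~\cite{AKL,ABGK}.

\begin{IEEEproof}
Let $m:=\lfloor n/10\rfloor$. All the weights of $A_1$ equal one. The weights of $A_2$ equal $1+\gamma$ at the sites $k-m,\dots,k-1$, for $k\in\{0,\lfloor n/2\rfloor\}$, and one elsewhere.

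Consider a ring with all $w_i\ge1$, and let $-Ax=\lambda x$ with $\lambda\ne0$. Then $\sum_ix_i/w_i=0$, so
\[
\sum_i\frac{|x_i|^2}{w_i}=\min_{b\in\mathbb C}\sum_i\frac{|x_i-b|^2}{w_i}\le\min_{b\in\mathbb C}\sum_i|x_i-b|^2.
\]
Also $\re\lambda\sum_i|x_i|^2/w_i=\frac12\sum_i|x_{i+1}-x_i|^2$. The spectral gap of the undirected cycle now gives $\re\lambda\ge1-\cos(2\pi/n)$. Equality is attained by $A_1$, which determines $\fr$.

Under any schedule, the probability of exactly $j\le n-1$ jumps in time $n$ is at least $e^{-2n}n^j/j!\ge e^{-2n}$. Hence $\chi(\Phi_\sigma(n))\le1-ne^{-2n}$, and $\sw\ge e^{-2n}$.

For the upper bound let $s:=m\gamma/(1+\gamma)$. Run the chain with $A_2$ for time $m$, and then with $A_1$ for time $n-m-s/2$. Start at $k+y$, where $k\in\{0,\lfloor n/2\rfloor\}$ and $|y|\le m$. Write the number of jumps as a unit-rate Poisson process $\Pi$ evaluated at the integrated jump rate. By the exponential maximal inequality, the event
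\[
|\Pi(t)-t|\le s/10\quad\text{for all }t\le2n
\]
fails with probability at most $2e^{-c\gamma^2n}$.

On this event the walker stays below $k+3m+s/10+1$ in the first phase, and does not reach the next group of faster sites. Let $t_f$ be the time that it spends at faster sites in this phase. Its final position is
\[
k+y+\Pi(n-s/2+\gamma t_f).
\]
If $y\ge0$, then $t_f=0$, and this position is within $s/10$ of $k+n+y-s/2$. If $y<0$, then $(1+\gamma)t_f$ is within $s/10$ of $|y|$, and the position is within $s/5$ of $k+n+y/(1+\gamma)-s/2$. Since $m/(1+\gamma)=m-s$, in both cases the walker is back in $[k-m,k+m]$ modulo $n$.

These two sets are disjoint, so Lemma~\ref{lem:traps} applies with $K:=\lfloor e^{c\gamma^2n}/4\rfloor$, whenever $K\ge1$. If $K\ge4n^2$, it gives $\sw\le4n^2/K$, as the period exceeds one. If $K<4n^2$, the asserted bound follows from $\sw\le\fr\le2$ by enlarging $C$.
\end{IEEEproof}

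\section{Discussion}

The convex hull of a family of consensus protocols decides whether arbitrary switching leads to agreement. Thm.~\ref{thm:main} determines how much its slowest eigenvalue says about the speed. A frozen rate $\delta$ guarantees a switching rate of order $\varphi_n(\delta)$, and for some families it guarantees no more. The slowest laws that we construct alternate long waits with short rearrangements, and differ greatly from fast approximations of a constant mixture.

This has a practical consequence. For directed networks, computing eigenvalues over the whole uncertainty polytope can greatly overestimate the speed of agreement. By Thm.~\ref{thm:ring}, this happens in large networks even when the graph is fixed and the weights vary by a small fixed percentage.

Several questions remain. Thm.~\ref{thm:main} is sharp over the class of all families, and it is not a formula for the rate of a given family. We did not optimize the dependence of its constants on $n$. Its sharpness uses $3n$ protocols, and we have not determined the best exponent for a prescribed smaller number, for example for $r=2$ and $n\ge4$. It would also be useful to know how the bound improves when lower bounds on all the frozen eigenvalues are available.

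\begin{thebibliography}{99}

\bibitem{RMB} O. Ron, M. Margaliot, and M. S. Branicky, ``Switching between linear consensus protocols: A variational approach,'' arXiv:1407.2399, 2014.

\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{GSM} L. Gurvits, R. Shorten, and O. Mason, ``On the stability of switched positive linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~52, 2007.

\bibitem{FMC} L. Fainshil, M. Margaliot, and P. Chigansky, ``On the stability of positive linear switched systems under arbitrary switching laws,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.

\bibitem{CSM} M. Cao, D. A. Spielman, and A. S. Morse, ``A lower bound on convergence of a distributed network consensus algorithm,'' in \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.

\bibitem{SJ} G. Shi and K. H. Johansson, ``Robust consensus for continuous-time multiagent dynamics,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.

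\bibitem{OM} R. Ofir and A. S. Morse, ``On determining the convergence rate of an infinite product of stochastic matrices,'' arXiv:2607.03623, 2026.

\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Convergence speed in distributed consensus and averaging,'' \emph{SIAM Review}, vol.~53, pp.~747--772, 2011.

\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``How to explore a fast-changing world (cover time of a simple random walk on evolving graphs),'' in \emph{Proc. ICALP}, 2008.

\bibitem{JBPB} R. Jeter, A. Boateng, M. Porfiri, and I. Belykh, ``Rate-selective synchronization in switching networks: when timing meets structure,'' arXiv:2611.03355, 2026.

\bibitem{OSM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.

\bibitem{Undec} ``Uniform stability of continuous-time switched linear systems is undecidable,'' preprint, arXiv:2612.44214.

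\bibitem{CA} P. Chebotarev and R. Agaev, ``Forest matrices around the Laplacian matrix,'' \emph{Linear Algebra Appl.}, vol.~356, 2002.

\bibitem{DD} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~10, 1946.

\bibitem{ABGK} G. Amir, I. Benjamini, O. Gurel-Gurevich, and G. Kozma, ``Random walk in changing environment,'' \emph{Stochastic Process. Appl.}, vol.~130, 2020.

\end{thebibliography}

\end{document}
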